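# Near-optimal racing: Bernstein races via imputed scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** A racing algorithm selects the best of $M$ candidates by evaluating them on shared data, and its cost is the number of evaluations. We determine the optimal cost, up to logarithmic factors, for every joint distribution of finitely-valued scores in $[0,1]$ whose best mean is bounded away from 1. It is governed by how accurately the scores on a single data point can be imputed from a few of them. One race attains this cost without knowing the distribution, up to an additive term that does not depend on the confidence level, and some such term is unavoidable. For classifiers, the worst-case cost of finding an $\epsilon$-optimal candidate is $\widetilde\Theta((d/\epsilon^2+s/\epsilon)\log(1/\delta))$, where $d$ and $s$ are the VC dimension and star number of the set of score vectors. In particular, $M$ linear classifiers in $\mathbb R^D$ can be raced with $\widetilde O(D/\epsilon^2+M/\epsilon)$ evaluations, whereas a Hoeffding race may use $M/\epsilon^2$.

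**Keywords:** racing algorithms, best arm identification, Bernstein inequalities, multilevel Monte Carlo, VC dimension

## 1 Introduction

Choosing among models is often limited by the expense of running them. Scoring $M$ candidates on $N$ data points takes $MN$ evaluations, each of which may be a simulation or a call to a large predictor. Since only the identity of the winner is wanted, it is natural to ask how many of these evaluations are needed.

The Hoeffding race of Maron and Moore [20] saves work by discarding a candidate once confidence intervals show it to be inferior. Later methods narrowed the intervals. Mnih et al. [21] used empirical Bernstein bounds, and Loh and Nowozin [18] extended these to nonlinear statistics through the jackknife. In each case, every surviving candidate is evaluated on every new data point. Little is saved when many candidates are nearly tied.

For independent scores this difficulty cannot be avoided [9], [19], and the complexity of independent Gaussian arms is now known in great detail [2]. In a race, however, the candidates see the same data, so their scores are dependent. Moore and Lee [22] exploited this through paired comparisons. The strongest guarantee we know for general bounded scores is due to Saad et al. [23], whose race adapts to the variances of pairwise differences. Their lower bounds concern the worst distribution with given means and variances, which leaves open the cost on a given distribution. General max–min formulas describe the high-confidence limit of sequential experiments [7], [10], [8], but here such a formula ranges over all decision trees and all alternative joint distributions, and does not show how the cost grows with $M$.

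In this paper, we show that racing is equivalent, up to logarithmic factors, to a prediction problem on one data point. Suppose that, for each $v$, the score differences can be predicted with mean squared error $v$ after $\kappa/v$ evaluations. Then the candidates can be compared to accuracy $\epsilon$ at cost about $\kappa/\epsilon^2+M/\epsilon$, and the answer remains valid even if the predictions are poor. Conversely, every correct race can be converted into such predictors. For classifiers, $\kappa$ is at most a constant times a VC dimension, so $M$ enters the leading term only through a logarithm. At the accuracy $\epsilon=N^{-1/2}$ supported by $N$ data points, the cost falls from $MN$ to $\widetilde O(dN+M\sqrt N)$.

Several ingredients are borrowed. Our estimator has the telescoping form of multilevel Monte Carlo [17], [11]. Correcting predictions with a few exact measurements is the principle of prediction-powered inference [1], and low-rank imputation has been used to speed up model evaluation [24]. Structured dependence has been studied when only one arm is seen per sample [13]. Our query model is the huge object model of property testing [12], where VC dimension has been used for a different purpose [5]. The new contributions are the conversion of races into predictors and the matching bounds that result.

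## 2 Preliminaries

There are $M\ge2$ arms. Each data point determines a score vector $X=(X_1,\dots,X_M)$, which we call a *sample*. Scores lie in a finite set $\mathcal V$ with $\{0,1\}\subseteq\mathcal V\subseteq[0,1]$. Samples are i.i.d. from an unknown distribution $P$ on $\mathcal V^M$, and $\mu_a:=\mathbb E[X_a]$.

An *evaluation* reveals one coordinate of one sample. A *race* chooses evaluations adaptively, may randomize, may return to earlier samples, and outputs an arm when it stops. We write $T$ for its number of evaluations. It is *$\delta$-correct* if, under every distribution on $\mathcal V^M$, it outputs an arm of non-maximal mean with probability at most $\delta$.

Throughout, $\delta\le0.01$, and $C,c>0$ denote universal constants. The notation $\widetilde O$ hides powers of $\log M$ and of the logarithm of the inverse accuracy. When the best arm is unique, we number the arms for the analysis so that $\mu_1>\mu_2\ge\dots\ge\mu_M$, and set $\Delta_a:=\mu_1-\mu_a$.

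With $V_a:=\operatorname{Var}[X_a-X_1]$, the race of Saad et al. [23] costs, up to logarithmic factors, at most
$$\sum_{a\ge2}\Big(\frac{V_a}{\Delta_a^2}+\frac1{\Delta_a}\Big)\log\frac1\delta. \tag{1}$$
In each term, arm 1 may be replaced by any arm better than $a$.

*Example 1 (Classifiers).* For binary classifiers $h_a$ and a labeled point $(x,y)$, let $X_a=\mathbb I\{h_a(x)=y\}$. Changing the label complements $X$, so the set of possible score vectors is closed under complementation.

*Example 2 (Cross-validation).* For a fixed data set, let $X$ be the vector of leave-one-out scores at a uniformly chosen point. Then $\mu_a$ is the full cross-validation score, as in [20].

*Example 3 (Parities).* Index the arms by nonzero $a\in\{0,1\}^D$, and let $X_a=\langle a,x\rangle \bmod 2$. Let one parity have mean $\frac12+\Delta$, and let $x$ be uniform given that parity. All other means are $\frac12$ and $V_a=\frac12-\Delta^2$, so the leading term of (1) is of order $M/\Delta^2$ for $\Delta\le\frac14$. Yet $D=\log_2(M+1)$ evaluations determine the whole sample. Pairwise variances do not detect this.

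## 3 Results

We first define the quantity that governs the cost of a race. We then give matching lower and upper bounds and specialize them to classifiers. Proofs are in Section 4.

**Definition 1.** *A **rule** adaptively evaluates distinct arms on a single sample and outputs a vector $\widehat X\in[-1,1]^M$. Rules may be finite mixtures of deterministic rules. Let $\operatorname{cost}(R)$ be the expected number of evaluations of a rule $R$ under $P$. For $S\subseteq[M]$, let*
$$\operatorname{err}_S(R):=\max_{a,b\in S}\mathbb E\Big[\big((\widehat X_a-\widehat X_b)-(X_a-X_b)\big)^2\Big].$$
*The **imputation dimension** of $S$ is*
$$\kappa(S):=\sup_{0<v\le1}v\,q(S,v),\qquad q(S,v):=\min\{\operatorname{cost}(R):\operatorname{err}_S(R)\le v\}.$$

The *exact rule* evaluates every arm of $S$, so $q(S,v)\le|S|$. Define
$$H(P):=\max_{2\le m\le M}\Big(\frac{\kappa([m])}{\Delta_m^2}+\frac m{\Delta_m}\Big). \tag{2}$$
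This resembles the complexity $\max_m m/\Delta_m^2$ for independent arms [3], with the number of close competitors replaced by their imputation dimension.

**Theorem 1.** *Suppose a $\delta$-correct race stops within $t\ge1$ evaluations with probability at least $\frac14$ under $P$. Then*
$$t\ge\frac{1-\mu_1}{1000}\,H(P)\log\frac1\delta.$$

We now describe a race that nearly attains this bound. Its basic step is a *comparison*, which takes a set $S$, integers $J,L\ge1$, and rules $R_1,\dots,R_{J+1}$ with $\operatorname{err}_S(R_{J+1})=0$. Let $R_0$ output zero at no cost, and put
$$\epsilon:=2^{-J},\qquad N_j:=64(J+1)L\,2^{-j}\epsilon^{-2}.$$
For $0\le j\le J$, run both $R_j$ and $R_{j+1}$ on $N_j$ fresh samples $X^{j,i}$, and form
$$Z:=\sum_{j=0}^J\sum_{i=1}^{N_j}\frac{R_{j+1}(X^{j,i})-R_j(X^{j,i})}{N_j}. \tag{3}$$
Cheap rules thus see many samples, and expensive rules correct them on few. Let $W_{ab}$ be the sum of the squares of the summands of $Z_a-Z_b$, which is an uncentered form of the jackknife variance estimate. The comparison is *accepted* if $W_{ab}\le\epsilon^2/(4L)$ for all $a,b\in S$.

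The rules are learned from a *library* $\Pi$, which is either a nonempty finite set of deterministic rules or the set of all of them. Call a rule *admissible* for $S$ if it is a mixture of members of $\Pi$ and the exact rule for $S$. Define $q_\Pi$, $\kappa_\Pi$ and $H_\Pi$ using admissible rules only. For the full library, $H_\Pi=H$.

**The imputation race.** Start with $S=[M]$. For $J=1,2,\dots$, while $|S|>1$:

1. Make the following attempt for $u=\lceil\log_2M\rceil,\lceil\log_2M\rceil+1,\dots$, until one is accepted.
   - Evaluate all arms on $\lceil 2^u/M\rceil$ fresh pilot samples.
   - For $1\le j\le J$, let $R_j$ be a cheapest admissible rule with error at most $2^{-j-2}$, where cost and error are computed under the empirical distribution of the pilot. Let $R_{J+1}$ be the exact rule.
   - Run the comparison with $L=\lceil\log(4M^2J^2u^2/\delta)\rceil$, abandoning it if it needs more than $2^u$ evaluations.
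2. Remove from $S$ every arm $a$ with $\max_{b\in S}Z_b-Z_a>2^{-J}$.

Output the remaining arm.

**Theorem 2.** *The imputation race is $\delta$-correct for every library. Let $J_*:=\log_2(4/\Delta_2)$ and $\ell:=\min\{\log(M|\Pi|),|\operatorname{supp}P|\}$. There is an event $\mathcal E$ of probability at least $1-\delta$ such that*
$$\mathbb E[T\,\mathbb I_{\mathcal E}]\le C\,H_\Pi(P)\,J_*^3\log\frac{MJ_*}\delta+C\,\ell M\Big(MJ_*+\frac1{\Delta_2}\Big). \tag{4}$$

*Remark 1.* The median cost is at most three times the right side of (4), whose second term does not involve $\delta$. Take the full library and any $P$ with $\mu_1$ bounded away from 1. As $\delta\to0$, the median cost is within a factor $O(J_*^3)$ of that of every correct race, including one designed for $P$. If optimal rules for $P$ are supplied instead of learned, the same proof gives (4) without its second term. Hence $H(P)\log(1/\delta)$ is the optimal cost at $P$, up to logarithmic factors, for every $\delta$.

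*Remark 2.* To impute the first $m$ arms, evaluate those with $V_a>v/4$, together with arm 1 if there are any, and predict the other differences $X_a-X_1$ by their means. This gives $\kappa([m])\le8\sum_{a\le m}V_a$, so $H(P)$ is at most eight times the sum in (1). It can be much smaller: in Example 3, $H(P)\le\log_2(M+1)/\Delta^2+M/\Delta$.

Example 3 is special because a few evaluations identify the sample. Our next result shows that this is not needed.

**Definition 2.** *Let $\mathcal C\subseteq\{0,1\}^M$. Its **VC dimension** $d$ is the largest number of arms on which $\mathcal C$ realizes all patterns. Its **star number** $s$ [15] is the largest size of a set $B$ of arms for which there is an $x\in\mathcal C$ with the following property: for each $a\in B$, some member of $\mathcal C$ differs from $x$ at $a$ and nowhere else on $B$.*

We have $d\le s\le M$. In Example 1, $d$ is a dual dimension: it counts classifiers that are shattered by data points.

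**Theorem 3.** *Suppose $P$ is known to be supported on $\mathcal C$, with $d\ge1$. Let $\epsilon\le\frac18$ and $J=\lceil\log_2(1/\epsilon)\rceil$.*

*(a) With probability at least $1-\delta$, all differences $\mu_a-\mu_b$ can be estimated to within $\epsilon$, and hence an $\epsilon$-optimal arm can be found, at expected cost at most*
$$C\Big(\frac{J^2d}{\epsilon^2}+\frac{J\min\{M,s\log M\}}{\epsilon}\Big)\log\frac{MJ}\delta.$$

*(b) Suppose $\mathcal C$ is closed under complementation and $d\ge2$. There is a subset of the arms for which the following holds. Any race run on those arms alone, which finds an $\epsilon$-optimal one with probability at least $1-\delta$ for all $P$ on $\mathcal C$, has for some such $P$ expected cost at least*
$$c\Big(\frac d{\epsilon^2}+\frac s\epsilon\Big)\log\frac1\delta.$$

Neither $d$ nor $s$ increases when arms are removed. Theorem 3 therefore determines, up to logarithmic factors, the worst-case cost of racing at most $M$ members of any family of classifiers with $d\ge2$.

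*Remark 3.* Since $k$ halfspaces in $\mathbb R^D$ produce at most $\sum_{i\le D}\binom ki$ membership patterns, linear classifiers have $d\le2D+1$. For $M\ge D\ge2$, coordinate halfspaces give $d\ge D$, and the sides of a convex polygon give $s=M$. The worst-case cost is thus $\widetilde\Theta((D/\epsilon^2+M/\epsilon)\log(1/\delta))$. The same count gives $d=O(D\log(2k))$ when each candidate is an arbitrary tree or forest with $k$ linear splits.

*Remark 4.* Part (a) also applies to selecting a decision tree split $h_a$ by information gain, when labels can be read for free. Adjoin a constant arm, and apply the result within each class $y$. This estimates $\mathbb P(h_a=1\mid Y=y)$ for all $a$ and $y$, and these quantities, with the class proportions, determine the gains. We do not claim optimality for such nonlinear scores.

The leading term of Theorem 3 does not require knowledge of $\mathcal C$.

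**Corollary 1.** *Suppose the scores are binary and $\operatorname{supp}P$ has VC dimension $d$. Then $\kappa(S)\le64d$ for all $S$. The imputation race with the full library has median cost*
$$\widetilde O\Big(\Big(\frac d{\Delta_2^2}+\frac M{\Delta_2}\Big)\log\frac1\delta+\frac{(M+1)^{d+2}}{\Delta_2}\Big).$$

Finally, a price for learning the rules cannot be avoided altogether.

**Proposition 1.** *Let $\Delta\le\frac18$ and $t_0:=M\Delta^{-2}\log(1/\delta)$. For every $\delta$-correct race, there is a distribution $P$ with $H(P)\le C(\Delta^{-2}\log t_0+M/\Delta)$ on which the median cost of the race is at least $ct_0$.*

## 4 Proofs

The proof of Theorem 1 extracts from a race a way of probing one sample, and shows that repeating it yields a good rule. The upper bounds share one lemma about the estimator (3) and differ in how the rules are learned.

### 4.1 Proof of Theorem 1

A *tree* is a deterministic rule without its output. Its leaves partition $\mathcal V^M$ into sets defined by fixing some coordinates. For a tree $A$, let $P_A$ be the distribution of the leaf under $P$. We begin with the usual change of measure [7], [19], in a form that allows samples to be revisited.

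**Lemma 1.** *Fix a race, a distribution $P$ and an integer $t\ge1$. There is a random tree $A$, of expected cost at most 1 under $P$, with the following property. If an event determined by the first $t$ evaluations and the race's random seed has probability at least $\frac15$ under $P$ and at most $\delta$ under $Q$, then*
$$I(Q):=\mathbb E_A[\operatorname{KL}(P_A\|Q_A)]\ge\gamma:=\frac{\log(1/\delta)}{12t}.$$

*Proof.* Stop the race after $t$ evaluations. We may assume that it opens new samples in order, so it touches only the first $t$. If we fix the seed and all samples except the $i$th, the evaluations made on sample $i$ form a tree $A^{(i)}$. This random tree is independent of sample $i$.

Given the seed, a transcript occurs exactly when each sample $i$ lies in the set $\Lambda_i$ specified by the values observed on it, and $\Lambda_i$ is its leaf in $A^{(i)}$. The likelihood ratio of the transcript is therefore $\prod_iP(\Lambda_i)/Q(\Lambda_i)$. Consequently, the divergence between the laws of the seed and transcript is
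$$\sum_{i=1}^t\mathbb E\big[\operatorname{KL}(P_{A^{(i)}}\|Q_{A^{(i)}})\big].$$
Let $A$ be $A^{(i)}$ for uniform $i$, with the other samples drawn from $P$. Its expected cost is at most $t/t=1$, and the last display equals $tI(Q)$. By data processing,
$$tI(Q)\ge\tfrac15\log\tfrac1\delta-0.51\ge\tfrac1{12}\log\tfrac1\delta.\qquad\square$$

Let $p_a$ be the probability under $P$ that $A$ evaluates arm $a$, so that $\sum_ap_a\le1$. Let $P^{a,\theta}$ be obtained from $P$ by overwriting $X_a$ with 1, independently with probability $\theta$. A leaf that does not fix coordinate $a$ keeps its probability, and every other leaf keeps at least a fraction $1-\theta$ of it. Hence
$$I(P^{a,\theta})\le p_a\log\frac1{1-\theta}. \tag{5}$$

Now consider the race in the theorem. We may assume that $t$ is an integer and $\mu_1<1$. The event that it outputs arm 1 within $t$ evaluations has probability at least $\frac14-\delta\ge\frac15$ under $P$. Thus
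$$I(Q)\ge\gamma\quad\text{whenever arm 1 is not maximal under }Q. \tag{6}$$

We first bound the second term of (2). For $a\ge2$, let $\theta$ decrease to $\Delta_a/(1-\mu_a)$ in (5). Then (6) gives
$$\gamma\le p_a\log\frac{1-\mu_a}{1-\mu_1}\le\frac{p_a\Delta_a}{1-\mu_1}.$$
Summing over $a$, we obtain for every $m\ge2$
$$\frac m{\Delta_m}\le2\sum_{a\ge2}\frac1{\Delta_a}\le\frac2{\gamma(1-\mu_1)}. \tag{7}$$

We turn to the first term. Fix $m\ge2$, put $\Delta=\Delta_m$, and let $A_1,A_2,\dots$ be independent copies of $A$. Let $\mathsf E_r$ denote conditional expectation in $L^2(P)$ given the leaves of $A_1,\dots,A_r$ on *one and the same* sample. Let $\mathsf E_A$ be the corresponding operator for a single tree. For $2\le a\le m$, set
$$Y:=X_1-X_a,\qquad e_r:=\mathbb E\|Y-\mathsf E_rY\|^2,\qquad h:=\mathbb E[Y-\mathsf E_rY],$$
where $\mathbb E$ averages over the trees only. Thus $h$ is a fixed function of the sample, with
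$$|h|\le2,\qquad\langle h,1\rangle=0,\qquad\langle h,Y\rangle=e_r.$$

Suppose $e_r\ge8\Delta$. Put $\tau=2\Delta/e_r\le\frac14$ and $Q=(1-\tau h)P$. This is a probability distribution under which $Y$ has mean $\Delta_a-2\Delta<0$, so (6) applies. The density of $Q_A$ relative to $P_A$ is $1-\tau\mathsf E_Ah$. Since $-\log(1-z)\le z+z^2$ for $|z|\le\frac12$,
$$I(Q)\le\tau^2\,\mathbb E\|\mathsf E_Ah\|^2.$$
Take $A=A_{r+1}$, which is independent of the first $r$ trees. Jensen's inequality, the identity $\mathsf E_A=\mathsf E_A\mathsf E_{r+1}$, and orthogonality give
$$\mathbb E\|\mathsf E_Ah\|^2\le\mathbb E\|\mathsf E_A(Y-\mathsf E_rY)\|^2\le\mathbb E\|\mathsf E_{r+1}Y-\mathsf E_rY\|^2=e_r-e_{r+1}.$$
We conclude that
$$\frac{e_r-e_{r+1}}{e_r^2}\ge\frac\gamma{4\Delta^2}\qquad\text{whenever }e_r\ge8\Delta. \tag{8}$$

Let $v\ge32\Delta$ and $r=\lfloor16\Delta^2/(\gamma v)\rfloor$. We claim that $e_r\le v/4$. Otherwise $e_0\ge\dots\ge e_r>8\Delta$. Then (8) shows that $1/e_0$, and each increment $1/e_{i+1}-1/e_i$ with $i<r$, is at least $\gamma/(4\Delta^2)$. This gives $1/e_r\ge(r+1)\gamma/(4\Delta^2)>4/v$, a contradiction.

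Neither $r$ nor the law of the trees depends on $a$. The rule that runs $A_1,\dots,A_r$ and outputs $\widehat X_a=\mathsf E_r(X_a-X_1)$ therefore has cost at most $r$ and error at most $v$ on $[m]$. Hence $v\,q([m],v)\le16\Delta^2/\gamma$. For $v<32\Delta$, the exact rule gives $v\,q([m],v)\le32\Delta m$. Combining these bounds with (7),
$$H(P)\le\frac{16}\gamma+33\max_{m\ge2}\frac m{\Delta_m}\le\frac{82}{\gamma(1-\mu_1)}=\frac{984\,t}{(1-\mu_1)\log(1/\delta)}.\qquad\square$$

### 4.2 Proof of Theorem 2

**Lemma 2.** *Consider a comparison with fixed rules.*

*(i) The probability that it is accepted while $|Z_a-Z_b-(\mu_a-\mu_b)|>\epsilon$ for some $a,b\in S$ is at most $M^2e^{-L}$.*

*(ii) If $\operatorname{err}_S(R_j)\le2^{-j}$ for all $j$, it is accepted with probability at least $1-M^2e^{-L}$.*

*(iii) Its expected cost is at most $CJL\epsilon^{-2}\sum_{j=1}^{J+1}2^{-j}\operatorname{cost}(R_j)$.*

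*Proof.* Fix an ordered pair $a,b$, and let $\xi$ range over the summands of $Z_a-Z_b$. They are independent, and their means telescope to $\mu_a-\mu_b$. Put $\lambda=2L/\epsilon$. Since $N_j\ge128L/\epsilon$ and $|\xi|\le4/N_j$ at level $j$, we have $\lambda|\xi|\le\frac1{16}$. The acceptance condition for this pair is $\lambda^2W_{ab}\le L$.

The inequality $e^{z-z^2}\le1+z$ for $z\ge-\frac12$ (see [4]) gives $\mathbb E[e^{\lambda\xi-\lambda^2\xi^2}]\le e^{\lambda\mathbb E\xi}$. By Markov's inequality, with probability at least $1-e^{-L}$,
$$\lambda\big(Z_a-Z_b-(\mu_a-\mu_b)\big)\le\lambda^2W_{ab}+L.$$
On acceptance, the right side is at most $2L=\lambda\epsilon$. A union bound proves (i).

For (ii), note that $\operatorname{err}_S(R_0)\le1$. A summand at level $j$ satisfies $\mathbb E[\xi^2]\le4\cdot2^{-j}/N_j^2$, so $\lambda^2\mathbb E[W_{ab}]\le L/4$. Using $e^z\le1+2z$ on $[0,1]$, we get $\mathbb E[e^{2\lambda^2W_{ab}}]\le e^L$. Thus $\mathbb P(\lambda^2W_{ab}>L)\le e^{-L}$, and (ii) follows by a union bound.

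Finally, $R_j$ is run at most $\frac32N_{j-1}$ times, which gives (iii). $\square$

Let $\mathcal E$ be the event that every accepted comparison in the race is accurate to within its value of $\epsilon$. Apply Lemma 2(i) conditionally on the past and the pilot. Abandoning a comparison can only prevent its acceptance, so
$$\mathbb P(\mathcal E^c)\le\sum_{J,u\ge1}\frac\delta{4J^2u^2}\le\delta.$$
On $\mathcal E$, no maximal arm is removed. This proves correctness.

On $\mathcal E$, round $J$ also removes every arm whose gap exceeds $2\cdot2^{-J}$. So all arms entering round $J$ have gap at most $4\epsilon$, where $\epsilon=2^{-J}$, and the round occurs only if $J\le J_*$. Condition on the history before round $J$, and suppose $S$ has this property. Let $m$ be its largest index. Since $\kappa_\Pi(S)\le\kappa_\Pi([m])$ and $\Delta_m\le4\epsilon$,
$$\frac{\kappa_\Pi(S)}{\epsilon^2}+\frac{|S|}\epsilon\le16H_\Pi(P). \tag{9}$$

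We next control the pilot, with empirical distribution $\widehat P$ and size $n$. Consider the following $[0,1]$-valued functions $f$ of a sample: for each rule in $\Pi$, its number of evaluations divided by $M$, and its squared error on each pair of arms divided by 9. With probability at least $0.9$, all of them satisfy
$$|\widehat Pf-Pf|\le\tfrac12Pf+C\ell/n. \tag{10}$$
When $\ell=\log(M|\Pi|)$, this follows from Bernstein's inequality and a union bound. When $\ell=|\operatorname{supp}P|$, the chi-squared divergence of $\widehat P$ from $P$ has mean at most $\ell/n$. In that case (10) follows from Markov's inequality and
$$|\widehat Pf-Pf|\le\sqrt{\chi^2\,Pf}\le\tfrac12Pf+\tfrac12\chi^2.$$

Suppose (10) holds and $C\ell/n\le\min\{\epsilon/144,1/M\}$. Writing hats for empirical quantities, every admissible rule then satisfies
$$\operatorname{err}\le2\,\widehat{\operatorname{err}}+\frac\epsilon8,\qquad\widehat{\operatorname{err}}\le\frac32\operatorname{err}+\frac\epsilon{16},\qquad\frac14\operatorname{cost}\le\widehat{\operatorname{cost}}\le\frac52\operatorname{cost}.$$
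For the costs, we used that a deterministic rule makes either no evaluations or at least one on every sample. The bounds are trivial for the exact rule, and they pass to mixtures by linearity, one pair of arms at a time.

Any admissible rule with true error at most $2^{-j-3}$ is therefore feasible in the choice of $R_j$. It follows that
$$\operatorname{err}_S(R_j)\le2^{-j},\qquad\operatorname{cost}(R_j)\le10\,q_\Pi(S,2^{-j-3})\le80\cdot2^j\kappa_\Pi(S).$$
By Lemma 2(iii) and (9), the expected cost of the comparison is at most $CJ^2H_\Pi(P)\log(MJu/\delta)$.

For a sufficiently large universal constant $C'$, define
$$B_J:=C'\Big(J^2H_\Pi(P)\log\frac{MJ_*}\delta+\ell M(M+2^J)\Big).$$
If $2^u\ge B_J$, the pilot has the required size, and $2^u$ is at least 20 times the preceding cost bound. Here the term $\log u$ is absorbed because $H_\Pi(P)\le2M/\Delta_2^2$. Such an attempt fails with probability at most $0.1+0.05+\delta\le\frac14$, by (10), Markov's inequality and Lemma 2(ii).

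Attempts use fresh samples, and attempt $u$ costs at most $3\cdot2^u$. Summing a geometric series bounds the conditional expected cost of the round by $CB_J$. Summing over $J\le J_*$ proves (4). $\square$

### 4.3 Proofs of Theorem 3 and Corollary 1

We use the one-inclusion theorem of Haussler et al. [16] in the following form. If $\mathcal C$ has VC dimension $d$, there is a deterministic predictor with this property: for every $x\in\mathcal C$ and every distribution $w$ on the arms, after seeing $x$ on $k$ independent draws from $w$, it mispredicts $x$ on a further draw with probability at most $2d/k$.

This controls the error on an average arm, whereas we need to control it on every arm. We obtain this by iterative reweighting, as in [6].

**Lemma 3.** *Let $P$ be supported on $\mathcal C$, with $d\ge1$, and let $j\ge0$ and $L\ge1$. From $n\ge32L2^j$ fully known samples, one can construct a rule of cost at most $32d2^j$ whose error on $[M]$ is at most $2^{-j}$ with probability at least $1-2Me^{-L}$.*

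*Proof.* Put $k=32d2^j$. For $i=1,\dots,n$, let $F_{i-1}(a)$ be the number of mistakes recorded so far on arm $a$. Draw $k$ arms independently with probabilities proportional to $2^{F_{i-1}(a)}$. Let $\pi_i$ be the deterministic rule that evaluates these arms and applies the one-inclusion predictor to every arm. Record its mistakes on sample $i$. The final rule is the uniform mixture of $\pi_1,\dots,\pi_n$.

By the one-inclusion theorem, each step multiplies $\sum_a2^{F_i(a)}$ by at most $1+2d/k$ in conditional expectation. So, with probability at least $1-Me^{-L}$,
$$F_n(a)\log2\le2dn/k+L\quad\text{for all }a.$$
Let $r_i(a)$ be the probability that $\pi_i$ errs at $a$ on a fresh sample. Sample $i$ is independent of $\pi_i$ and the past, and $1-r/2\le e^{-r/2}$. Hence $2^{-F_n(a)}\exp(\frac12\sum_ir_i(a))$ has expectation at most 1. With probability at least $1-Me^{-L}$,
$$\tfrac12\sum_ir_i(a)\le F_n(a)\log2+L\quad\text{for all }a.$$
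On both events, the mixture errs on each arm with probability at most $4d/k+4L/n\le2^{-j-2}$. Its mean squared error on any difference is at most four times this. $\square$

The next lemma uses a leave-one-out argument familiar from active learning [14].

**Lemma 4.** *There is a rule that recovers every $x\in\mathcal C$ exactly, with at most $\min\{M,Cs\log M\}$ evaluations in expectation.*

*Proof.* Let $U$ be the set of arms whose values are not yet determined by $\mathcal C$ and the answers so far. If $|U|\le2s$, evaluate all of $U$. Otherwise evaluate a uniform subset of size $2s$, and repeat. No arm is evaluated twice.

In any set of $2s+1$ arms, at most $s$ have a value that is undetermined by the other $2s$, by the definition of $s$. By symmetry, a uniformly chosen unevaluated arm of $U$ remains undetermined with probability at most $s/(2s+1)$. Each step thus at least halves $|U|$ in expectation. The expected number of steps is at most $\sum_{r\ge0}\min\{1,M2^{-r}\}\le C\log M$. $\square$

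*Proof of Theorem 3(a).* Put $L=\lceil\log(4JM^2/\delta)\rceil$. Recover $32L2^J$ samples by Lemma 4, and use them in Lemma 3 to construct $R_1,\dots,R_J$. Let $R_{J+1}$ be the rule of Lemma 4, and run one comparison on $[M]$.

By Lemmas 2 and 3, all differences are accurate to within $2^{-J}\le\epsilon$, except with probability $2JMe^{-L}+2M^2e^{-L}\le\delta$. When they are, a maximizer of $Z_a$ is $\epsilon$-optimal. Lemma 2(iii) gives the stated cost, which also covers the initial samples. $\square$

*Proof of Theorem 3(b).* We use two subsets of arms, each with a distribution $P$ under which all means equal $\frac12$. For each arm $a$, we construct an alternative $Q_a$ that raises $\mu_a$ alone to $\frac12+2\epsilon$.

Let $t=\lfloor2\mathbb E_PT\rfloor+1$, so the race stops within $t$ evaluations with probability at least $\frac12$. Let $G_a$ be the event that it does so and outputs an arm other than $a$. Any two of these events cover the event of stopping within $t$ evaluations. Thus $\mathbb P_P(G_a)\ge\frac14$ for all but at most one $a$. Since $\mathbb P_{Q_a}(G_a)\le\delta$, Lemma 1 gives $I(Q_a)\ge\gamma$ for those arms.

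First take $d$ shattered arms. Let their scores be independent fair bits under $P$, and change only the bias of arm $a$ under $Q_a$. The decision to evaluate $a$ is independent of $X_a$, so
$$I(Q_a)=-\tfrac12p_a\log(1-16\epsilon^2)\le16\epsilon^2p_a. \tag{11}$$
Summing gives $t\ge(d-1)\log(1/\delta)/(192\epsilon^2)$.

Next take the $s$ arms and the vector $x$ of Definition 2. Let $P$ be uniform on $x$ and its complement, and let $Q_a=P^{a,4\epsilon}$. Restricted to these arms, $Q_a$ is supported on patterns of $\mathcal C$, by closure under complementation. By (5), $I(Q_a)\le8\epsilon p_a$. Summing gives $t\ge(s-1)\log(1/\delta)/(96\epsilon)$.

Choose the subset with the larger bound. That bound exceeds $\frac32$, so the rounding in $t$ costs only a constant factor. $\square$

*Proof of Corollary 1.* If $d=0$, the sample is deterministic and $\kappa=0$. Otherwise, given $v\in(0,1]$, choose $j\ge0$ with $2^{-j}\le v<2^{1-j}$. Lemma 3, with $L$ large, shows that a rule of error at most $v$ and cost at most $64d/v$ exists. The Sauer–Shelah lemma gives $|\operatorname{supp}P|\le(M+1)^d$. Now apply Theorem 2. $\square$

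### 4.4 Proof of Proposition 1

Let $P_0$ have independent binary coordinates with means $\frac12+\Delta,\frac12,\dots,\frac12$, and put $t=\lfloor t_0/400\rfloor\ge1$. Suppose the race stopped within $t$ evaluations with probability at least $\frac14$ under $P_0$. Then (6), and (11) with $\Delta$ in place of $\epsilon$, would give $(M-1)\gamma\le16\Delta^2$. This implies $t\ge t_0/384$, which is false. Hence $\mathbb P_{P_0}(T\le t)<\frac14$.

Let $P$ be the empirical distribution of $n=\lceil t_0^2\rceil$ draws from $P_0$. Averaged over $P$, the law of $t$ draws from $P$ is within total variation distance $t^2/n<0.01$ of that of $t$ draws from $P_0$. By Markov's inequality, $\mathbb P_P(T\le t)<\frac12$ with probability at least $0.48$ over $P$. By Hoeffding's inequality, with probability at least $0.9$, all means under $P$ are within $\Delta/4$ of those under $P_0$.

Fix a $P$ with both properties. Its median cost exceeds $t$, its gaps are at least $\Delta/2$, and its support has VC dimension at most $\log_2n$. Corollary 1 gives the bound on $H(P)$. $\square$

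## 5 Conclusion

The cost of a race is determined, up to logarithmic factors, by the gaps between candidates and by how well their scores on one data point can be imputed. For classifiers, the two terms of Bernstein's inequality correspond to two combinatorial dimensions. The variance term is multiplied by the VC dimension, and only the smaller range term can grow in proportion to the number of candidates.

Our bounds count evaluations and not the work of fitting or applying the rules, so they matter most when evaluations dominate the running time. We have not determined the exact logarithmic factors, the optimal price of learning the rules, or the optimal range term when the best mean approaches 1.
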